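# Cross-Validation Recovers the Sparsity Level in High Dimensional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies unpenalized cross-validation for choosing the number of nonzero loadings in sparse spatial-sign based principal component analysis (SSPCA). In fixed dimension, cross-validation with a fixed splitting ratio selects too many variables with positive probability. We show that a growing dimension $d$ removes this defect. With $n_1$ training and $n_2$ validation observations, suppose that $(n_2/n_1)\log d\to\infty$. Under mild conditions, cross-validation then finds the true sparsity level whenever the same algorithm, given that level, recovers the signed support from the training sample. The condition on the split is necessary. In particular, $V$-fold cross-validation is consistent if and only if $V=o(\log d)$. In the spiked model, cross-validated SSPCA attains the Gaussian information-theoretic threshold for support recovery, including its constant, under every elliptical distribution. The consistency theorem also holds for best subset regression.

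*Keywords*: Cross-validation; Elliptical distribution; Model selection consistency; Sparse principal component analysis; Spatial-sign covariance matrix.

## 1 Introduction

Principal component analysis (PCA) summarizes multivariate data by a few directions of large variation. When the dimension $d$ is comparable to the sample size $n$ or exceeds it, these directions are usually estimated under a sparsity assumption (Johnstone and Lu, 2009). Minimax rates for a leading eigenvector with $s$ nonzero entries were given by Vu and Lei (2012). Support recovery was studied by Amini and Wainwright (2009) and Lei and Vu (2015). Yuan and Zhang (2013) introduced the truncated power method, and Kumar et al. (2026) proved global convergence of a restarted version. For heavy-tailed elliptical data, Han and Liu (2018) used the multivariate Kendall's tau matrix. Zhao, Wang and Feng (2024) proposed SSPCA, which uses the spatial-sign covariance matrix.

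These guarantees require the sparsity level, or a penalty, to be chosen suitably. In practice it is chosen by validation. Zhao et al. (2024) split the sample repeatedly and maximize the variation explained in the held-out part. They report from simulations that this rule estimates $s$ consistently, but give no proof.

Classical theory suggests the opposite. In linear models of fixed dimension, cross-validation is selection consistent only if almost all observations are used for validation (Shao, 1993; Zhang, 1993). The high dimensional results of Feng and Yu (2019) and Wieczorek and Lei (2022) also let the training fraction vanish. Other proposals change the criterion (She and Tran, 2019; Lei, 2020).

In this paper, we determine when the unmodified rule works. Firstly, we bound its error probability by that of an oracle who knows $s$. For spiked matrices, and for general matrices when $s$ is at most a small power of $d$, the bound assumes nothing about the size of the loadings. It applies both to the combinatoric program and to local solutions of truncated power type. Secondly, we prove that the resulting condition $(n_2/n_1)\log d\to\infty$ is necessary for every splitting scheme. With equal halves, for example, consistency requires $d\to\infty$, and a growing sample size alone is not enough. Thirdly, we show that cross-validation attains the exact threshold for support recovery. Lastly, we extend the consistency theorem to best subset regression.

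The mechanism is as follows. The best of about $d$ irrelevant variables receives a loading of order $\sqrt{\log d/n_1}$. This costs about $\log d/n_1$ in explained variation, while the validation noise is of order $\sqrt{\log d/(n_1n_2)}$.

Two earlier works contain versions of this idea. Yang (2007) showed that the validation set need not dominate when one compares two procedures with a nonparametric rate. Zou, Wang and Li (2020) used the overfitting caused by a search to select the number of change-points. Our problem has two further difficulties. The loss of the correctly tuned estimator, of order $s/n_1$, can be far larger than the differences to be detected. Also, near the recovery threshold, true loadings are of the same order as the largest estimation errors. We handle the first by an exact identity and the second by a reflection argument.

The rest of the article is organized as follows. Section 2 establishes consistency, Section 3 establishes optimality, and Section 4 concludes. Appendix A treats regression, and Appendix B contains the proofs.

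*Notation*: We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ for the largest absolute entry of a vector and a matrix. The Frobenius, sub-Gaussian and sub-exponential norms are $\|\cdot\|_F$, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. The identity matrix is $\mathbf I$, with columns $e_j$, and $\lambda_j(M)$ is the $j$th largest eigenvalue of $M$. For an index set $I$, $u_I$ is $u$ with its entries outside $I$ set to zero, and $M_I$ is the principal submatrix. Eigenvectors and inverses of $M_I$ are padded with zeros. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters in the assumptions.

## 2 Cross-Validated SSPCA: Consistency

### 2.1 The selection rule

Let $X_1,\dots,X_n$ be independent copies of $X=\mu+\xi\Sigma^{1/2}\Theta$, where $\Theta$ is uniform on the unit sphere of $\mathbb R^d$ and $\xi>0$ is independent of $\Theta$. No moments of $\xi$ are assumed. Put $U(x)=x/\|x\|$. The spatial-sign covariance matrix
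$$S=E\{U(X-\mu)U(X-\mu)^T\}$$
has the same ordered eigenvectors as $\Sigma$ (Marden, 1999; Han and Liu, 2018). Let $v$ be the leading one, $J$ its support, $s=|J|$ and $v_{\min}=\min_{j\in J}|v_j|$.

The sample version $\hat S$ is the average of $U(X_i-\mu)U(X_i-\mu)^T$. Unless stated otherwise we use the true $\mu$. Since $U(X_{2i}-X_{2i-1})$ has the same law as $U(X-\mu)$, the results also apply to disjoint pairs when $\mu$ is unknown. Centering at the spatial median is treated in Section 2.3.

Call a unit vector $u$ *$k$-stable* for a positive semidefinite matrix $M$ if, for some $I$ with $|I|=k$, it is a leading eigenvector of $M_I$ and
$$\min_{i\in I}|(Mu)_i|\ge\max_{j\notin I}|(Mu)_j|. \tag{1}$$
This is the fixed point condition of the truncated power method; compare Beck and Eldar (2013).

For any set $I'$, the Cauchy–Schwarz inequality gives $\|(Mu)_{I'}\|^2\le\lambda_1(M_{I'})\,u^TMu$. So if (1) fails, replacing $I$ by the indices of the $k$ largest entries of $|Mu|$ strictly increases the leading eigenvalue. Hence the following two procedures return $k$-stable vectors:

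- the *combinatoric program*, which maximizes $u^TMu$ over $k$-sparse unit vectors;
- the truncated power method from any starting point, if the eigenproblem on each support is solved exactly and the iteration stops when (1) holds.

Let $\hat u_k(M)$ be any measurable rule that returns a $k$-stable vector.

Take $B$ splits of the sample, chosen independently of the data, each with $n_1$ training and $n_2=n-n_1$ validation observations. Let $\hat S_b^{(1)}$ and $\hat S_b^{(2)}$ be the two sample matrices of split $b$. For $s\le K\le d$, the rule of Zhao et al. (2024) is
$$\hat k\in\arg\max_{1\le k\le K}\mathrm{CV}(k),\qquad \mathrm{CV}(k)=\frac1B\sum_{b=1}^B\hat u_k(\hat S_b^{(1)})^T\,\hat S_b^{(2)}\,\hat u_k(\hat S_b^{(1)}).$$
The final estimator is $\hat u_{\hat k}(\hat S)$. Hold-out, repeated random splitting and $V$-fold cross-validation are special cases. Define
$$\omega=\frac{n_2}{n_1}\log d,\qquad \pi=P\{\operatorname{sign}\hat u_s(\hat S_1^{(1)})\ne\pm\operatorname{sign}v\}.$$
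Thus $\pi$ is the probability that the algorithm fails on a training sample when it is given the true $s$.

### 2.2 Comparison with the oracle

For fixed $\kappa\ge1$ and $\gamma\in(0,1)$, we assume the following.

- **(A1)** $\lambda_1(\Sigma)\le\kappa\lambda_d(\Sigma)$ and $\lambda_2(\Sigma)\le(1-\gamma)\lambda_1(\Sigma)$.
- **(A2)** $s\le d^{1-\gamma}$ and $s\log d+\log^4d\le\kappa n_1$.
- **(A3)** At least one of the following holds: (i) $\lambda_2(\Sigma)=\lambda_d(\Sigma)$; (ii) $s\le d^{c_0}$; (iii) $v_{\min}\ge C_0\sqrt{\log d/n_1}$.

Support recovery needs a sample size of order $s\log d$ (Amini and Wainwright, 2009). Since $\kappa$ is arbitrary, (A2) includes this critical order.

**Theorem 2.1.** *There are positive constants $c_0,C_0,c,C$, depending only on $\kappa$ and $\gamma$, such that under (A1)–(A3),*
$$P(\hat k\ne s)\le B(2\pi+Cd^{-c})+Ce^{-c\omega}. \tag{2}$$

For a fixed number of splits and a fixed splitting ratio, (2) reads $P(\hat k\ne s)\le2B\pi+o(1)$ as $d\to\infty$. In cases (i) and (ii), cross-validation therefore succeeds along every sequence of signals on which the oracle succeeds. We may take $K=d$, so no upper bound on $s$ has to be supplied.

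**Corollary 2.1.** *Use the combinatoric program, and assume (A1), (A2) and (A3)(iii). With probability at least $1-CBd^{-c}-Ce^{-c\omega}$, the vector $\hat u_{\hat k}(\hat S)$ has signs $\pm\operatorname{sign}v$ and is the leading eigenvector of $\hat S_J$.*

### 2.3 Estimated location

Zhao et al. (2024) replace $\mu$ in each sample matrix by the spatial median, the minimizer of $m\mapsto\sum_i\|X_i-m\|$ over the corresponding subsample. We use their inverse moment condition and a larger sample size.

- **(A4)** $E\xi^{-4}\le\kappa(E\xi^{-1})^4<\infty$ and $s^2+\log^7d\le\kappa n_1$.

**Theorem 2.2.** *Center all sample matrices, including the one defining $\pi$, at their spatial medians. Assume (A1)–(A4), fix $B$, and let $d\to\infty$ and $\omega\to\infty$. Then $P(\hat k\ne s)\le2B\pi+o(1)$. For the combinatoric program under (A3)(iii), the conclusion of Corollary 2.1 holds with probability tending to one.*

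## 3 Cross-Validated SSPCA: Optimality

In this section we use the combinatoric program in the spiked model
$$\Sigma=\mathbf I+\beta vv^T,\qquad\beta>0\text{ fixed}.$$

### 3.1 The splitting ratio

If $\omega$ stays bounded, neither a strong signal nor a large number of splits gives consistency.

**Theorem 3.1.** *Fix $s$ and the nonzero entries of $v$. Let $n\to\infty$, with $s<K\le d$ and $\log d=n^{o(1)}$; the dimension may be bounded. If $\omega$ is bounded, then for every choice of $B$ and of the splits,*
$$\liminf P\{\mathrm{CV}(s+1)>\mathrm{CV}(s)\}>0.$$

For $V$ folds of equal size, $B=V$ and $\omega=\log d/(V-1)$. Corollary 2.1, together with Theorem 3.1 applied along subsequences, gives the following characterization.

**Corollary 3.1.** *Let $s,v,n,d,K$ be as in Theorem 3.1. Then $V$-fold cross-validation satisfies $P(\hat k=s)\to1$ if and only if $V=o(\log d)$. More generally, if $d\to\infty$, $n_1\ge n/2$ and $B=d^{o(1)}$, then $P(\hat k=s)\to1$ if and only if $\omega\to\infty$.*

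So ten-fold cross-validation is consistent exactly when $d\to\infty$, and leave-one-out cross-validation is inconsistent throughout this range.

### 3.2 The signal strength

The condition $\omega\to\infty$ allows $n_1/n\to1$, which is the reverse of the classical prescription. With such a split, not knowing $s$ costs nothing to first order. Define
$$\theta^*=\frac{\sqrt{1+\beta}}{\beta}\cdot\frac{\sqrt{2\log d}+\sqrt{2\log s}}{\sqrt n}.$$

**Theorem 3.2.** *Let $d\to\infty$, $2\le s\le d^{1-\gamma}$ and $s\log d+\log^4d=o(n)$. Fix $\eta\in(0,1)$.*

*(a) Suppose $n_1/n\to1$, $\omega\to\infty$ and $B=d^{o(1)}$. Then $\hat u_{\hat k}(\hat S)$ has signs $\pm\operatorname{sign}v$ with probability tending to one, uniformly over all radial laws and all $v$ with $v_{\min}\ge(1+\eta)\theta^*$. For fixed $B$, the same holds with spatial median centering under (A4).*

*(b) Suppose the data are Gaussian and $\mu,\beta,s$ are known. For every estimator $\hat J$, the supremum of $P(\hat J\ne J)$ over $v$ with $|J|=s$ and $v_{\min}\ge(1-\eta)\theta^*$ tends to one.*

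Part (a) covers $V$-fold cross-validation whenever $V\to\infty$ and $V=o(\log d)$. The expression $\sqrt{2\log d}+\sqrt{2\log s}$ is familiar from the Gaussian sequence model (Butucea et al., 2018). Here it is attained without a threshold, a penalty or an estimate of the noise level.

## 4 Conclusion

We have shown that the quantity $(n_2/n_1)\log d$ decides whether cross-validation identifies the sparsity level. When it diverges, the rule matches an oracle and can reach the information-theoretic limit.

Some questions remain. We do not know whether (A3) or the factor $B$ can be removed from Theorem 2.1. Necessity is proved for fixed $s$, the combinatoric program and a known center. We have treated only the leading component, and only scatter matrices with bounded condition number.

## Appendix A: Best Subset Regression

Let $y_i=x_i^Tv+\epsilon_i$, where $x_i\sim N(0,T)$ and $\epsilon_i\sim N(0,1)$ are all independent, $\kappa^{-1}\mathbf I\preceq T\preceq\mathbf I$ and $\|v\|\le\kappa$. Let $\hat u_k$ be the least squares estimator over $k$-sparse vectors. Let $\hat k$ minimize the average squared validation error over $k\le K$. Define $J$, $s\ge1$, $v_{\min}$ and $\pi$ as before, with the signs now required to equal those of $v$.

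**Theorem A.1.** *Assume (A2), and assume (A3) with (i) read as $T=\mathbf I$. If $s\le K\le c_0n_1/\log d$, then (2) holds. Under (A3)(iii), $\pi\le Cd^{-c}$.*

Thus, when $d\to\infty$ and (A3)(iii) holds, best subset selection tuned by ordinary ten-fold cross-validation is selection consistent.

## Appendix B: Proof of Theorems

We condition on the splits. Outside Section B.5 we assume that $d$ is large, since (2) is otherwise trivial. There, $o(\cdot)$ refers to $d\to\infty$, uniformly under the stated assumptions.

### B.1 Some useful lemmas

Besides the inequalities of Hoeffding, Bernstein and Davis–Kahan, we use three known facts.

**(F1)** Take $N$ independent copies of a vector in $\mathbb R^m$ with sub-Gaussian norm at most $C$. With probability at least $1-2e^{-x}$, their sample second moment matrix is within $C\{\sqrt{(m+x)/N}+(m+x)/N\}$ of its mean in spectral norm (Vershynin, 2018, Chapter 4).

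**(F2)** Let $t_1,\dots,t_m\in\mathbb R^N$ satisfy $\|t_j-t_l\|\ge a$ for $j\ne l$, $\|t_j\|_\infty\le b$ and $\|t_j\|\le a'$. Let $\iota$ be a vector of independent random signs and $Z=\max_j\iota^Tt_j$. Then
$$EZ\ge c\min(a\sqrt{\log m},\,a^2/b),\qquad P(Z\le EZ-x)\le Ce^{-cx^2/a'^2}$$
(Talagrand, 2014, Chapter 5; Ledoux and Talagrand, 1991, Chapter 4).

**(F3)** Consider a sum, with nonnegative weights, of draws without replacement from a finite population. The mean of any convex function of this sum is at most its mean under sampling with replacement (Hoeffding, 1963; Joag-Dev and Proschan, 1983; Shao, 2000).

Put
$$Y_i=U(X_i-\mu)/\sqrt{\lambda_1(S)},\qquad T=S/\lambda_1(S),\qquad A=\mathbf I-T,\qquad P=\mathbf I-vv^T.$$
Then $Av=0$. The law of $Y_i$ is invariant under $\mathbf I-2vv^T$. Hence $Y_i=\iota_if_iv+PY_i$, where $f_i=|v^TY_i|$ and the random signs $\iota_i$ are independent of all the pairs $(f_i,PY_i)$.

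**Lemma 1.** *Under (A1), $\lambda_1(S)\asymp1/d$ and $\|a^TY_1\|_{\psi_2}\le C\|a\|$. For $a\perp v$, $Ef_1^2(a^TY_1)^2\ge c\|a\|^2$. Moreover, $\|T-\Sigma/\lambda_1(\Sigma)\|\le Cd^{-1/2}$, so $cP\preceq A\preceq P$ for large $d$.*

**Proof:** Scale $\Sigma$ to have trace $d$. Then $U(X-\mu)=\Sigma^{1/2}\Theta/\sqrt Q$, where $Q=\Theta^T\Sigma\Theta\in[\kappa^{-1},\kappa]$. The first three claims follow from $\operatorname{tr}S=1$ and the corresponding properties of $\sqrt d\,\Theta$. Since $E(Q-1)^2\le C/d$, the Cauchy–Schwarz inequality gives $\|dS-\Sigma\|\le Cd^{-1/2}$. $\Box$

Consider a sample whose size $N$ satisfies (A2) in place of $n_1$. Put
$$\sigma=\sqrt{\frac{\log d}N},\qquad\varepsilon=\sqrt{\frac{s+\log d}N},\qquad m_*=s+\lceil\log d\rceil.$$
Then $\varepsilon=o(1)$ and $m_*\sigma^2\le C$. Separating the cases $N\le d^2$ and $N>d^2$ also gives $\varepsilon^2\log(Nd)\le C$. Define
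$$\hat T=\frac1N\sum_iY_iY_i^T,\qquad z=P\hat Tv=\frac1N\sum_i\iota_if_iPY_i,\qquad W=P\hat TP,$$
$$R=\{(\mathbf I-PTP)_J\}^{-1},\qquad h=Rz.$$
Note that $W$ does not depend on the signs $\iota_i$.

Let $(\tau,w)$ be the leading eigenpair of $\hat T_J$, with $w_0=w^Tv\ge0$. Put $\zeta=(\hat Tw)_{J^c}$ and $\nu=w^TAw$. Suppose $\tau$ is simple and $w_0>0$. Since $Aw-\nu w\perp w$, there are unique vectors $r\perp v$ supported on $J$ and $q$ supported on $J^c$ such that
$$Aw=\nu w+(\tau\mathbf I-\hat T)r+q. \tag{3}$$

**Lemma 2.** *Under (A1) and (A2), the following hold with probability at least $1-Cd^{-c}$.*

*(a) $\|(\hat T-T)_{J\cup G}\|\le C(\varepsilon+\sigma\sqrt{|G|})$ for all $G$ with $|G|\le m_*$. Also, $|\tau-1|+\|w-v\|+\nu+\|r\|\le C\varepsilon$.*

*(b) The vectors $w-w_0v-h$, $\;r-h$, $\;q$ and $\zeta-(z+Th)_{J^c}$ have $\ell_\infty$ norm $o(\sigma)$.*

*(c) $\|h\|_\infty+\|\zeta\|_\infty\le C\sigma$, and at least $m_*$ entries of $\zeta$ have absolute value at least $c_1\sigma$, for a constant $c_1>0$.*

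**Proof:** Part (a) follows from (F1), a union bound and the Davis–Kahan inequality.

For (b), we first show that, with probability at least $1-C/d$,
$$\frac1N\sum_if_i^2(a^TPY_i)^2\le\frac C\varepsilon\|a\|^2\quad\text{for all }j\text{ and all }a\text{ supported on }J\cup\{j\}. \tag{4}$$
The terms with $f_i^2\le1/\varepsilon$ contribute at most $a^TWa/\varepsilon$. For the other terms, use $\max_if_i^2\le C\log(Nd)$ and apply (F1) to the vectors $1\{f_i^2>1/\varepsilon\}PY_i$. Their contribution is at most $C\log(Nd)(e^{-c/\varepsilon}+\varepsilon)\|a\|^2$, which proves (4).

Let $\hat R=\{(\tau\mathbf I-W)_J\}^{-1}$. Applying $P$ to the eigenvalue equation and to (3) gives
$$w-w_0v=w_0\hat Rz,\qquad r=w_0\hat R(A-\nu\mathbf I)\hat Rz, \tag{5}$$
and, for $j\notin J$,
$$q_j=(Wr)_j-w_0(T\hat Rz)_j,\qquad\zeta_j=w_0\{z_j+(W\hat Rz)_j\}. \tag{6}$$
Each $j$th coordinate in (5) and (6) has the form $a^Tz$. Here $a$ is supported on $J\cup\{j\}$, depends only on $(W,\tau,w_0,\nu)$, and is $C$-Lipschitz in the three scalars. By (a), it is within $C\varepsilon$ of the deterministic vector $a^0$ obtained at $(PTP,1,1,0)$. Since $RAh=h$, the four values of $(a^0)^Tz$ are $h_j$, $h_j$, $0$ and $(z+Th)_j$.

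Round $(\tau,w_0,\nu)$ to a grid of mesh $1/d$ through $(1,1,0)$. As $\|z_{J\cup\{j\}}\|\le C\varepsilon$, this changes $a^Tz$ by at most $C\varepsilon/d=o(\sigma)$. At each of the $O(d^3)$ relevant grid points, $a$ does not depend on the signs. Hoeffding's inequality for the signs, (4) and a union bound give $|(a-a^0)^Tz|\le C\sqrt\varepsilon\,\sigma$ at all of them. This proves (b).

The upper bounds in (c) follow from (b) and Bernstein's inequality. For the lower bound, let $j\notin J$ and write
$$(z+Th)_j=\iota^Tt_j/N,\qquad t_{ji}=f_i\,a_j^TY_i,\qquad a_j=e_j+RTe_j.$$
Here $a_j\perp v$, $\|a_j\|\le C$ and $\|a_j-a_l\|\ge\sqrt2$ for $j\ne l$. By Lemma 1, truncation and Bernstein's inequality, with probability at least $1-C/d$,
$$\|t_j\|_\infty\le C\log(Nd),\qquad\|t_j\|^2\le CN,\qquad\|t_j-t_l\|^2\ge cN\quad\text{for all }j\ne l.$$
This uses $\log^4d\le\kappa N$.

Divide $J^c$ into $2m_*$ groups, each of size at least $cd^\gamma$. By (F2), the maximum of $(z+Th)_j$ over a given group exceeds $2c_1\sigma$, except with probability $Cd^{-c}$. By Markov's inequality, this happens in at least half of the groups, except with probability $2Cd^{-c}$. Now apply (b). $\Box$

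**Lemma 3.** *Assume (A1) and the moment condition in (A4), and let $N,d\to\infty$. Let $\hat T+\Xi$ be the median-centered sample matrix divided by $\lambda_1(S)$. There is an event $\mathcal A$ with $P(\mathcal A)\to1$ such that, for fixed unit vectors $a,a'$ and $1\le x\le N^{2/3}$,*
$$P\{\mathcal A,\ |a^T\Xi a'|>C(N^{-1/2}+x/N)\}\le Ce^{-x}.$$

**Proof:** We may take $\mu=0$, $E\xi^{-1}=1$ and $\lambda_1(\Sigma)=1$. Write $U_i=U(X_i)$ and $\rho_i=\|X_i\|$, so that $\xi_i^{-1}\le\rho_i^{-1}\le C\xi_i^{-1}$. Let $\mathcal A$ be the event that
$$\max_i\xi_i^{-1}\le N^{1/3},\qquad\frac1N\sum_i\xi_i^{-1}\ge\frac34,\qquad\frac1N\sum_i\xi_i^{-3}\le C,$$
$$\Big\|\sum_iU_i\Big\|\le2\sqrt N,\qquad\Big\|\frac1N\sum_i\xi_i^{-1}U_iU_i^T\Big\|\le\frac14.$$
The first three conditions hold with probability tending to one by the moment assumption. For the fourth, $\|\sum_iU_i\|^2$ has mean $N$ and variance at most $CN^2/d$. For the fifth, the mean squared Frobenius norm is at most $C(N^{-1}+d^{-1})$.

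For every vector $\theta$,
$$\|X_i-\theta\|\ge\rho_i-U_i^T\theta+\frac{\|\theta\|^2-(U_i^T\theta)^2}{2(\rho_i+\|\theta\|)}.$$
On $\mathcal A$, if $\|\theta\|=17/\sqrt N$, it follows that
$$\sum_i(\|X_i-\theta\|-\rho_i)\ge-2\sqrt N\|\theta\|+N\|\theta\|^2/8>0.$$
By convexity, the spatial median $\hat\mu$ satisfies $\|\hat\mu\|\le17/\sqrt N<\min_i\rho_i$.

Put $\alpha_i=\rho_i/\|X_i-\hat\mu\|$, so that $|\alpha_i-1|\le C\xi_i^{-1}N^{-1/2}$. By the estimating equation,
$$\vartheta:=\frac{\hat\mu}{\sqrt{\lambda_1(S)}}=\frac{\sum_i\alpha_iY_i}{\sum_i\alpha_i\rho_i^{-1}}.$$
With $m=N^{-1}\sum_i\alpha_i^2\rho_i^{-1}Y_i$, we have
$$\Xi=\frac1N\sum_i(\alpha_i^2-1)Y_iY_i^T-m\vartheta^T-\vartheta m^T+\Big(\frac1N\sum_i\alpha_i^2\rho_i^{-2}\Big)\vartheta\vartheta^T.$$

Condition on radii $\xi_i$ that satisfy the first three conditions of $\mathcal A$. By symmetry and the Hoeffding and Bernstein inequalities, except with probability $Ce^{-x}$,
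$$\frac1N\sum_i\xi_i^{-1}(a^TY_i)^2\le C,\qquad\Big|\frac1N\sum_ia^TY_i\Big|+\Big|\frac1N\sum_i\rho_i^{-1}a^TY_i\Big|\le C\sqrt{x/N},$$
and likewise for $a'$. On $\mathcal A$, the Cauchy–Schwarz inequality then bounds the first term of $a^T\Xi a'$ by $CN^{-1/2}$. It also gives $|a^Tm|+|a^T\vartheta|\le C\sqrt{x/N}$, and likewise for $a'$. $\Box$

### B.2 Proof of Theorem 2.1

Consider one training sample, so $N=n_1$. Let $\Omega$ be the event that the conclusions of Lemma 2 hold and $\operatorname{sign}\hat u_s=\pm\operatorname{sign}v$. We add a requirement in two cases.

- Under (A3)(i), we require the same for the sample obtained by applying $2vv^T-\mathbf I$ to every $X_i-\mu$. This reflected sample has the same law as the original.
- Under (A3)(ii), we require $\|h\|_\infty\le C\sqrt{c_0}\,\sigma$. Since $h$ is supported on $J$, Bernstein's inequality shows that this fails with probability at most $2d^{-c_0}$.

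Thus $P(\Omega^c)\le2\pi+Cd^{-c}$. On $\Omega$ we have $\hat u_s=\pm w$, and (1) gives
$$\min_{j\in J}|w_j|\ge\|\zeta\|_\infty/\tau\ge c_1\sigma/2. \tag{7}$$

Fix $k\ne s$. Let $u=\hat u_k$, with index set $I$ and eigenvalue $\tau_u$, and choose its sign so that $u^Tw\ge0$. Put
$$\delta=u-w,\qquad D=J\setminus I,\qquad G=I\setminus J.$$

*Step 1: a wrong $k$ moves the estimator.* We claim that, on $\Omega$,
$$\|\delta\|^2\ge c\sigma^2\min(|D|+|G|,\,m_*). \tag{8}$$
By (7), $\|\delta\|^2\ge\|w_D\|^2\ge c\sigma^2|D|$. It remains to treat $G$. Since $m_*\sigma^2\le C$, we may assume $\|\delta\|\le1/2$, and so $\|u_J\|\ge1/2$.

The relation $\tau_u\|u_J\|^2=u_J^T\hat Tu\le\sqrt{\tau\tau_u}\,\|u_J\|$ gives $\tau_u\le4\tau$. Since $\tau_u$ is the largest eigenvalue of $\hat T_I$,
$$u_J^T\hat Tu_G=\tau_u\|u_J\|^2-u_J^T\hat Tu_J\ge0.$$
Hence $u_G^T\hat Tu_G\le\tau_u\|u_G\|^2$, and therefore $\delta^T\hat T\delta\le C\|\delta\|^2$.

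Choose $H\subset J^c$ of size $\min(|G|,m_*)$ on which $|\zeta_j|\ge c_1\sigma$. By (1), $\|(\hat Tu)_H\|\le\|(\hat Tu)_G\|=\tau_u\|u_G\|$. Thus
$$c_1\sigma\sqrt{|H|}\le\tau_u\|u_G\|+\|\hat T_H\|^{1/2}(\delta^T\hat T\delta)^{1/2}\le C\|\delta\|,$$
which proves (8).

*Step 2: the move increases the population loss.* We claim that, on $\Omega$,
$$u^TAu-w^TAw=\delta^TA\delta+2\delta^TAw\ge c_3\|\delta\|^2 \tag{9}$$
for a constant $c_3>0$. We have $w^T\delta=-\|\delta\|^2/2$ and $\|\delta\|\le\sqrt2$. It follows that
$$|v^T\delta|\le(\|\delta\|/2+C\varepsilon)\|\delta\|,\qquad\delta^TA\delta\ge c_2\|\delta\|^2. \tag{10}$$
Since $\|Aw\|\le C\varepsilon$, (9) holds if $\|\delta\|\ge C_1\varepsilon$ for a large constant $C_1$.

Suppose now that $\|\delta\|<C_1\varepsilon$. Because $m_*\sigma^2\ge\varepsilon^2\log d$, (8) forces $|D|+|G|<m_*$. So
$$\sigma\sqrt{|D|+|G|}\le C\|\delta\|,\qquad\|(\hat T-T)_{J\cup G}\|\le C\varepsilon. \tag{11}$$
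Expanding $u^T(\hat T-\tau\mathbf I)u$ around $w$ gives the identity
$$\tau_u-\tau=2\zeta_G^Tu_G-\delta^T(\tau\mathbf I-\hat T)\delta. \tag{12}$$
Hence $|\tau_u-\tau|\le C\|\delta\|^2$.

On $J\cap I$, the vector $(\tau\mathbf I-\hat T)\delta$ equals $(\tau-\tau_u)u$. Multiplying (3) by $\delta^T$ therefore yields
$$\delta^TAw=-\frac\nu2\|\delta\|^2+(\tau-\tau_u)r^Tu+r_D^T(\tau\mathbf I-\hat T)\delta+q_G^Tu_G.$$
By Lemma 2 and (11), the first, second and fourth terms are $o(\|\delta\|^2)$. Also, $\|r_D-h_D\|=o(\|\delta\|)$ and $\|h_D\|\le C\|\delta\|$. We obtain
$$u^TAu-w^TAw=\delta^TA\delta+2h_D^TA\delta+o(\|\delta\|^2). \tag{13}$$

Under (A3)(ii) or (iii), the ratio $\|h\|_\infty/\min_{j\in J}|w_j|$ is at most $c_2/4$, provided $c_0$ is small and $C_0$ is large. This follows from (7) in the first case and from Lemma 2 in the second. Then $\|h_D\|\le c_2\|\delta\|/4$, and (9) follows from (10) and (13).

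Under (A3)(i), $A=gP$ for some $g\ge c$. By (10), the right side of (13) equals
$$g\Big\{\|\delta_{D^c}\|^2+\sum_{j\in D}w_j(w_j-2h_j)\Big\}+o(\|\delta\|^2).$$
For the reflected sample, the leading eigenvector on $J$ is $w'=2w_0v-w$. By Lemma 2(b), $w'_j=w_j-2h_j+o(\sigma)$.

Both $w$ and $w'$ have the signs of $v$ and satisfy (7), while $\|w-w'\|_\infty\le C\sigma$. Hence $w_jw'_j\ge cw_j^2$ for all $j\in J$. This proves (9).

*Step 3: validation.* Let $\Omega_b$ and $\delta_{b,k}$ be the event and the vector above for split $b$. Let $F_b(k)$ be the validation score of $s$ minus that of $k$, divided by $\lambda_1(S)$.

Given a training sample in $\Omega_b$, $F_b(k)$ is an average of $n_2$ independent variables $(w^TY_i)^2-(u^TY_i)^2$. Their mean is at least $c_3\|\delta_{b,k}\|^2$, and their $\psi_1$ norm is at most $C\|\delta_{b,k}\|\le C$. Put $\tilde F_b(k)=F_b(k)-c_3\|\delta_{b,k}\|^2/2$. For a small constant $t>0$, the conditional mean of $e^{-tn_2\tilde F_b(k)}$ is at most $e^{-cn_2\|\delta_{b,k}\|^2}$.

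Since $n_2\sigma^2=\omega$ and $|D|+|G|\ge|k-s|$, (8) gives
$$E\big[e^{-tn_2\tilde F_b(k)}1_{\Omega_b}\big]\le\exp\{-c\omega\min(|k-s|,\log d)\}.$$
By Jensen's inequality, the right side also bounds the probability that all $\Omega_b$ hold and $\sum_b\tilde F_b(k)\le0$. No independence between the splits is needed.

Summing over $k\ne s$ gives at most $2\sum_{m\ge1}e^{-c\omega m}+d^{1-c\omega}$. This is at most $Ce^{-c\omega/2}$ if $c\omega\ge2$, and otherwise (2) is trivial. So, outside an event with the probability stated in (2),
$$\sum_bF_b(k)>\frac{c_3}2\sum_b\|\delta_{b,k}\|^2\quad\text{for all }k\ne s. \tag{14}$$
This implies $\hat k=s$. $\Box$

### B.3 Proof of Corollary 2.1

Work on the event of Lemma 2, with $N=n_1$ or $N=n$. Let $u$ solve the combinatoric program with $k=s$, so that $\tau_u\ge\tau$ and $|G|=|D|$. Relations (10) and (12) still hold.

Since $sv_{\min}^2\le1$, we have $\sigma\sqrt s\le1/C_0$. For large $C_0$, Lemma 2(a) and (10) give $\delta^T(\tau\mathbf I-\hat T)\delta\ge c_2\|\delta\|^2/2$. Then (12) yields
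$$\|w_D\|\le\|\delta\|\le C\sigma\sqrt{|D|}. \tag{15}$$
On the other hand, Lemma 2 gives $w_j\operatorname{sign}v_j\ge C_0\sigma/2$ on $J$. For large $C_0$, this forces $D=\emptyset$ and $u=w$. Thus $\pi\le Cd^{-c}$, and the same bound holds for the full sample. Theorem 2.1 completes the proof. $\Box$

### B.4 Proof of Theorem 2.2

For a training sample, apply Lemma 3 on $1/4$-nets with $x=C\{s+(|G|+1)\log d\}$. By (A4), $x\le CN^{9/14}$ when $|G|\le m_*$. With probability tending to one, for all such $G$,
$$\|\Xi_{J\cup G}\|\le C(\varepsilon+\sigma\sqrt{|G|}),\qquad\max_j\|\Xi_{J\cup\{j\}}\|\le CN^{-1/2}=o(\sigma).$$

By (5), (6) and the Davis–Kahan inequality, the $j$th coordinates of $w-w_0v$, $r$, $q$ and $\zeta$ are $C$-Lipschitz functions of $\hat T_{J\cup\{j\}}$ near $T_{J\cup\{j\}}$. So the conclusions of Lemma 2 hold for $\hat T+\Xi$, with $z$ and $h$ unchanged. Steps 1 and 2 and Section B.3 use only these conclusions, positive semidefiniteness and equivariance under reflection. They therefore remain valid.

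Step 3 now gives (14) when the validation matrices are centered at $\mu$. Apply Lemma 3 to each validation sample, given its training sample, with $x=2\log d$. This is allowed because eventually $n_2\ge n_1/\log d\ge\log^6d/\kappa$. With probability tending to one, median centering changes every $F_b(k)$ by at most
$$C\|\delta_{b,k}\|n_2^{-1/2}=C\|\delta_{b,k}\|\,\sigma\,\omega^{-1/2}=o(\|\delta_{b,k}\|^2),$$
where the last step uses (8). By (14), we still have $\hat k=s$. $\Box$

### B.5 Proof of Theorem 3.1

Here limits are taken as $n\to\infty$, and constants may depend on $\beta$, $v_J$ and $\sup\omega$. Passing to subsequences, we may assume that $p=d-s$ is constant or tends to infinity. Since $\omega$ is bounded, $n_1\ge cn$.

By symmetry, $T=\mathbf I-gP$. We have $g>0$ for each $d$ because $\lambda_1(S)>1/d$, and so $g\ge c$ by Lemma 1. Let $\hat T$ and $z$ refer to the full sample. Let $w$ and $u$ be its maximizers for $k=s$ and $k=s+1$.

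*Step 1: a deterministic bound.* Write the normalized training matrix of split $b$ as $\hat T+E^b$, and let $u_b$ be its maximizer for $k=s+1$. The validation matrix is
$$\hat T-\frac{n_1}{n_2}E^b=(\hat T+E^b)-\frac n{n_2}E^b=\frac n{n_2}\hat T-\frac{n_1}{n_2}(\hat T+E^b).$$
By the last form, the training maximizer for $k=s$ has validation score at most that of $w$. By the middle form, the score of $u_b$ is at least that of $u$ minus
$$Q_b=\frac n{n_2}(u_b^TE^bu_b-u^TE^bu)\ge0.$$
Consequently,
$$\frac{\mathrm{CV}(s+1)-\mathrm{CV}(s)}{\lambda_1(S)}\ge\sum_ia_i\phi_i-\frac1B\sum_bQ_b,\qquad\phi_i=(u^TY_i)^2-(w^TY_i)^2. \tag{16}$$
The weights $a_i\ge0$ depend only on the splits and sum to one.

*Step 2: an event on which one irrelevant variable stands out.* Let $\varsigma^2=Ef_1^2Y_{1l}^2\asymp1$ for $l\notin J$. We can write $z_{J^c}=\varsigma_nx$, where $\sqrt n\,\varsigma_n/\varsigma\to1$ in probability and $x$ is exactly or asymptotically $N(0,\mathbf I_p)$.

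For constant $p$, this is the central limit theorem. For $p\to\infty$, the vector $z_{J^c}$ is rotation invariant, and $n\|z_{J^c}\|^2/(p\varsigma^2)$ has mean one and variance $O(n^{-1}+p^{-1})$. In that case take $x=\chi_pz_{J^c}/\|z_{J^c}\|$, with an independent chi variable $\chi_p$.

Define $t$ by $pP\{|N(0,1)|>t\}=1/2$. Then $t^2\asymp\log d$ and $p\varphi(t)\asymp t$, where $\varphi$ is the normal density. For $L\ge1$, let $\mathcal E$ be the event that, for some $j\notin J$,
$$t+\frac Lt\le|x_j|\le t+\frac{2L}t,\qquad\max_{l\ne j}|x_l|\le t,\qquad\sum_{l\ne j}e^{-c_4t^2(t-|x_l|)^2}\le C_4.$$
The constant $c_4$ is fixed in Step 3 and does not depend on $L$.

For Gaussian $x$ and a given $j$, the first condition has probability at least $c(L)/p$ and is independent of the others. The second has probability at least $1/2$. The sum in the third, restricted to $|x_l|\le t$, has mean at most
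$$2p\varphi(t)\int_0^\infty e^{ty-c_4t^2y^2}\,dy\le C.$$
The events for different $j$ are disjoint. So for a large $C_4$, not depending on $L$, we have $\liminf P(\mathcal E)>0$.

We add to $\mathcal E$ the following conditions, which hold with probability tending to one because $\log d=n^{o(1)}$:
$$\tfrac12\le\sqrt n\,\varsigma_n/\varsigma\le2,\qquad\|\hat T-T\|_{\max}\le n^{-2/5},\qquad\max_{i,l}Y_{il}^2\le C\log(nd),$$
$$\max_l\frac1n\sum_iY_{il}^8\le C,\qquad\min_{l\notin J}\frac1n\sum_if_i^2Y_{il}^2\ge c.$$

Suppose $\|M-T\|_{\max}\le2n^{-2/5}$. The maximizers for $M$ with $k=s$ or $s+1$ are close to $\pm v$, so their supports contain $J$. By second order perturbation theory, adding an index $l$ to $J$ changes the leading eigenvalue and eigenvector by
$$(Mv)_l^2/g+O(n^{-6/5})\quad\text{and}\quad(Mv)_le_l/g+O(n^{-4/5}). \tag{17}$$

On $\mathcal E$, the gaps $\Delta_l=|z_j|-|z_l|$, for $l\notin J\cup\{j\}$, satisfy
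$$\Delta_l\ge\varsigma_nL/t\gg n^{-3/5},\qquad|z_j|/\Delta_l\le2+t^2/L.$$
Hence $u$ has support $J\cup\{j\}$, and
$$\Gamma:=\frac1n\sum_i\phi_i=\{1+o(1)\}z_j^2/g\ge c(t^2+L)/n. \tag{18}$$

*Step 3: the terms $Q_b$ are small.* Let $P^*$ and $E^*$ denote conditioning on the unordered sample and on $\chi_p$, at a point of $\mathcal E$. Under $P^*$, each validation set is a uniformly drawn subset. Fix $b$ and put $E_l=\|E^b_{J\cup\{l\}}\|_F$. By (F3),
$$E^*E_l^4\le C(n_2/n^2)^2,\qquad P^*(E_l\ge y)\le Ce^{-cn^2y^2/n_2}+Ce^{-cny/\log(nd)}. \tag{19}$$
The same tail bound holds for every entry of $E^b$. Since $Q_b\le Cn\log(nd)$, the event $\|E^b\|_{\max}>n^{-2/5}$ contributes $o(1/n)$ to $E^*Q_b$. We exclude it.

If the training sample also selects $j$, the Davis–Kahan inequality gives $Q_b\le C(n/n_2)E_j^2$.

If it selects $l\ne j$, then (17) forces $\max(E_j,E_l)\ge\Delta_l/4$. In this case $\|u-w\|\le C|z_j|$ and $\|u_b-w\|\le C(|z_j|+E_l)$. Comparing both quadratic forms with $w^TE^bw$ gives
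$$Q_b\le C\frac n{n_2}\{|z_j|(E_j+E_l)+E_l^2\}.$$

In either case,
$$Q_b\le C\frac n{n_2}\Big(1+\frac{t^2}L\Big)\Big(E_j^2+\sum_{l\ne j}E_l^2\,1\{E_l\ge\Delta_l/4\}\Big).$$
We have $n/n_2\ge ct^2$ and $n\Delta_l^2\ge c(t-|x_l|)^2$. So for a small constant $c_4$, (19) gives
$$\sum_{l\ne j}P^*(E_l\ge\Delta_l/4)^{1/2}\le CC_4+o(1).$$
By the Cauchy–Schwarz inequality and (18),
$$E^*Q_b\le C(1+t^2/L)/n\le C\Gamma/L. \tag{20}$$

*Step 4: the linear term.* Let
$$Z=\sum_ia_i\phi_i-\Gamma=\sum_i(a_i-1/n)(\phi_i-\Gamma).$$
By (17) and the moment conditions in $\mathcal E$, the numbers $\phi_i-\Gamma$ have mean square at least $cz_j^2$ and mean fourth power at most $Cz_j^4$. Put $\bar a^2=\sum_i(a_i-1/n)^2$. Then $E^*Z=0$ and $E^*Z^2\ge c\bar a^2z_j^2$.

Applying (F3) separately to the positive and negative weights gives $E^*Z^4\le C\bar a^4z_j^4$. By Hölder's inequality, $E^*Z_+=E^*|Z|/2\ge c(E^*Z^2)^{1/2}$. Hence $P^*(Z\ge0)\ge c_5$ for a constant $c_5>0$ that does not depend on $L$. This is trivial if $\bar a=0$.

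Choose $L$ so large that (20) gives $P^*(B^{-1}\sum_bQ_b\ge\Gamma)\le c_5/2$. By (16),
$$P\{\mathrm{CV}(s+1)>\mathrm{CV}(s)\}\ge c_5P(\mathcal E)/2.\qquad\Box$$

### B.6 Proof of Theorem 3.2

(a) Take $N=n_1$ or $N=n$, so that $N/n\to1$. We have $A=gP$, $h=z_J/g$ and $(Th)_{J^c}=0$. Also, $\operatorname{Var}(z_j)\le\varsigma^2/N$, with $\varsigma$ as in Section B.5. By Lemma 1 and the asymptotic normality of fixed projections of $\sqrt d\,\Theta$,
$$g\to\frac\beta{1+\beta},\qquad\varsigma^2\to\frac1{1+\beta}.$$
By Bernstein's inequality, except with probability $Cd^{-c}$,
$$\|z_J\|_\infty\le\frac\varsigma{\sqrt N}\Big(\sqrt{2\log s}+\frac\eta4\sqrt{2\log d}\Big),\qquad\|z_{J^c}\|_\infty\le\frac\varsigma{\sqrt N}\Big(1+\frac\eta4\Big)\sqrt{2\log d}.$$
Here $c$ also depends on $\eta$. With Lemma 2(b) and the bound on $v_{\min}$, this gives
$$g\min_{j\in J}w_j\operatorname{sign}v_j>(1+\eta/10)\|\zeta\|_\infty. \tag{21}$$

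Let $u$ be the maximizer for $k=s$. Since $s\sigma^2\to0$, the argument for (15) gives $\|\delta\|=o(1)$. By (10), (12) and Lemma 2(a),
$$0\le2\zeta_G^Tu_G-\{g-o(1)\}(\|u_G\|^2+\|w_D\|^2).$$
Maximizing over $u_G$ gives $\{g-o(1)\}\|w_D\|\le\|\zeta_G\|$. As $|G|=|D|$, this contradicts (21) unless $D=\emptyset$.

Thus $\pi\le Cd^{-c}$, and the same holds for the full sample. Theorem 2.1, with (A3)(i), gives the result. For median centering, use Section B.4 in place of Lemma 2 and Theorem 2.2 in place of Theorem 2.1.

(b) Take $\mu=0$ and $\theta=(1-\eta)\theta^*$, so that $s\theta^2\to0$. Draw $J'$ uniformly among the subsets of $\{2,\dots,d\}$ of size $s-1$, and put
$$v=\sqrt{1-(s-1)\theta^2}\,e_1+\theta\sum_{i\in J'}e_i.$$
The likelihood is an increasing function of $v^T\hat\Sigma v$, where $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$. So the Bayes probability of success is at most the probability that the true $v$ maximizes this quantity over the support of the prior.

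Put $\hat\lambda=v^T\hat\Sigma v=1+\beta+o_p(1)$. Conditioning on the variables $v^TX_i$ shows that $\hat\Sigma v=\hat\lambda v+(\hat\lambda/n)^{1/2}Px$ with $x\sim N(0,\mathbf I)$. Exchanging $i\in J'$ with $j\notin J$ therefore changes $v^T\hat\Sigma v$ by
$$2\theta\Big[\sqrt{\hat\lambda/n}\,(x_j-x_i)-\{\beta+o_p(1)\}\theta\Big],$$
uniformly in $i$ and $j$. The maximum of $x_j-x_i$ is $\{1+o_p(1)\}(\sqrt{2\log d}+\sqrt{2\log s})$. Hence, with probability tending to one, some exchange strictly increases the likelihood. $\Box$

### B.7 Proof of Theorem A.1

For a training sample of size $N$, put
$$W=\frac1N\sum_ix_ix_i^T,\qquad z=\frac1N\sum_i\epsilon_ix_i,\qquad R=T_J^{-1},\qquad h=Rz.$$
Let $w=v+W_J^{-1}z$ be the least squares estimator on $J$. Define
$$\nabla(u)=z-W(u-v),\qquad\zeta=\nabla(w),\qquad r=W_J^{-1}T(w-v),\qquad q=T(w-v)-Wr.$$
Then $\zeta$ and $q$ are supported on $J^c$.

By (F1), for small $c_0$ and except with probability $C/d$, every $W_{J\cup G}$ with $|G|\le K+m_*$ has spectrum in $[1/(2\kappa),2]$. The bound in Lemma 2(a) also holds for $W-T$, and $\|w-v\|\le C\varepsilon$.

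The vectors $w-v$, $r$, $q$ and $\zeta$ are linear in $z$, with coefficients that depend only on $W$. At $W=T$ they equal $h$, $h$, $0$ and $z-Th$. So the proof of Lemma 2(b) and (c) applies with $f_i=|\epsilon_i|$, $\iota_i=\operatorname{sign}\epsilon_i$, $x_i$ in place of $PY_i$, $w_0=1$ and $a_j=e_j-RTe_j$.

Let $u=\hat u_k$, with index set $I$, and define $\delta$, $D$ and $G$ as before. Then $\nabla(u)_I=0$. For $i\in I$ and $j\notin I$, we have
$$|\nabla(u)_j|\le2|u_i|.$$
Indeed, replacing $u_ie_i$ by $\pm|u_i|e_j$, with the better sign, changes the mean squared residual by at most $-2|u_i||\nabla(u)_j|+4u_i^2$. If $u_i=0$, optimality gives $\nabla(u)_j=0$ directly. For $k=s$ this inequality gives (7) on the oracle event. Together with $\zeta=\nabla(u)+W\delta$, it gives (8).

The difference of the prediction risks of $u$ and $w$ is $\delta^TT\delta+2\delta^TT(w-v)$. It is at least $c\|\delta\|^2$ when $\|\delta\|\ge C_1\varepsilon$. Otherwise (11) holds for $W$. Since $W\delta$ vanishes on $J\cap I$,
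$$\delta^TT(w-v)=r_D^TW\delta+q_G^Tu_G=h_D^TT\delta+o(\|\delta\|^2).$$
This is (13) with $A=T$. The three cases of (A3) are then handled as in Section B.2. The reflection is now $\epsilon_i\mapsto-\epsilon_i$, which sends $w$ to $2v-w$.

Finally, $u^TWu\le N^{-1}\sum_iy_i^2\le C$ except with probability $C/d$, so $\|u\|\le C$. The validation summands $(y-x^Tu)^2-(y-x^Tw)^2$ thus have $\psi_1$ norm at most $C\|\delta\|\le C$. Step 3 of Section B.2 gives (2).

For $k=s$, optimality gives $2\zeta_G^Tu_G\ge\delta^TW\delta$, and hence (15). As in Section B.3, (A3)(iii) then implies $\pi\le Cd^{-c}$. $\Box$

## References

Amini, A. A. and Wainwright, M. J. (2009). High-dimensional analysis of semidefinite relaxations for sparse principal components. *The Annals of Statistics*, 37:2877–2921.

Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization*, 23:1480–1509.

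Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics*, 46:1837–1875.

Feng, Y. and Yu, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statistica Sinica*, 29:1607–1630.

Han, F. and Liu, H. (2018). ECA: High-dimensional elliptical component analysis in non-Gaussian distributions. *Journal of the American Statistical Association*, 113:252–268.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *The Annals of Statistics*, 11:286–295.

Johnstone, I. M. and Lu, A. Y. (2009).On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association*, 104:682–693.

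Kumar, S., Sarkar, P., Tian, K., and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. *arXiv:2603.02607*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lei, J. (2020). Cross-validation with confidence. *Journal of the American Statistical Association*, 115:1978–1997.

Lei, J. and Vu, V. Q. (2015). Sparsistency and agnostic inference in sparse PCA. *The Annals of Statistics*, 43:299–322.

Marden, J. (1999). Some robust estimates of principal components. *Statistics and Probability Letters*, 43:349–359.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association*, 88:486–494.

Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability*, 13:343–356.

She, Y. and Tran, H. (2019). On cross-validation for sparse reduced rank regression. *Journal of the Royal Statistical Society, Series B*, 81:145–161.

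Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. In *Proceedings of AISTATS*, volume 22, pages 1278–1286.

Wieczorek, J. and Lei, J. (2022). Model selection properties of forward selection and sequential cross-validation for high-dimensional regression. *Canadian Journal of Statistics*, 50:454–470.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *The Annals of Statistics*, 35:2450–2473.

Yuan, X. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *Journal of Machine Learning Research*, 14:899–925.

Zhang, P. (1993). Model selection via multifold cross validation. *The Annals of Statistics*, 21:299–313.

Zhao, P., Wang, H., and Feng, L. (2024). Spatial sign based principal component analysis for high dimensional data. *arXiv:2409.13267*.

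Zou, C., Wang, G., and Li, R. (2020). Consistent selection of the number of change-points via sample-splitting. *The Annals of Statistics*, 48:413–439.
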